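# On Periodic Deployment of Fixed-Range Sensors Around a Sink: A Sharp Scaling Law for the Waste

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sensor nodes die both from random failures and from forwarding data, so a network that reports to a sink must be restocked unevenly. The usual prescription is a node density that depends only on the distance to the sink. We study a planar field of radius $R$ with unit radio range, a fixed energy cost per unit of data forwarded, exponential failures, no interference and a fixed deployment period. Divisible data are generated uniformly, and all but a fraction of order $1/R$ must be delivered without delay. A mean-value calculation calls for $W=\Theta(R^3)$ new nodes per period. We prove that the true minimum is $W+\Theta(R^{11/5}(\log R)^{2/5})$. The lower bound holds for all policies, including those that observe every battery, place nodes anywhere and reroute after every failure. It is attained by placing the same batch on a branching network in every period. For radial deployments fixed in advance, the least excess over $W$ is $R^{7/3}$ up to a logarithmic factor, even with adaptive routing. Radial profiles are therefore right to first order, but waste polynomially more nodes than necessary.

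## 1. Introduction

A wireless sensor network (WSN) watches a region through battery-powered nodes, which pass their readings hop by hop to a base station, or *sink*. If the network is to outlive its nodes, new ones must be supplied from time to time. Sinha, Das and Vasilakos [1] modelled this as a process with births in periodic bursts and deaths in continuous time. They chose the batch size by keeping the mean population three standard deviations above a required level. All their nodes die at the same rate. They closed by asking for a model in which nodes near the sink die faster because of the traffic they forward, and they expected the deployment to become a function of radial distance.

The early exhaustion of nodes near the sink is known as the *energy hole problem* [2, 3]. The standard remedy divides the field into concentric rings and matches the node density of each ring to its mean load [4, 5]. Ageing under device failures is analysed in [6], population models with periodic additions in [7], and the effect of failures on throughput in [8]. To our knowledge, no earlier work determines the price of random failures when placement and routing are both optimized.

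A designer who faces such failures can lose nodes in two ways:

1) Every group of relays needs a safety margin, and many small groups need more margin than a few large ones.
2) Gathering traffic into large groups, or steering it around failures, lengthens the routes.

We find the best compromise up to a constant factor. Let the field be a disc of radius $R$, measured in radio ranges, with the sink at its centre. Let data arise at rate $g(x)$ per unit area, measured so that forwarding one unit empties one battery. Let $\mu$ be the failure rate and $\tau$ the deployment period. If node populations decayed exactly as their means do, the number of nodes needed per period would be, up to $O(R^2)$,

$$W=\kappa\int |x|\,g(x)\,dx,\qquad \kappa=\frac{e^{\mu\tau}-1}{\mu}. \tag{1}$$

We call the excess of the long-run batch size over $W$ the *waste* $\Delta$. In the model of Section 2, for any bounded $g$ that generates data of order $R^2$ at distances beyond $R/2$, Theorems 2 and 4 give

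$$\inf_{\text{all policies}}\Delta=\Theta\big(R^{11/5}(\log R)^{2/5}\big). \tag{2}$$

For constant $g$ the problem is rotationally symmetric. Yet for radial deployments fixed in advance, Theorems 3 and 5 give

$$cR^{7/3}\le\inf_{\text{radial policies}}\Delta\le CR^{7/3}(\log R)^{2/3}. \tag{3}$$

Several ideas used here are known. The pooling of square-root safety margins is due to Eppen [9], and networks with concave costs go back to Gilbert [10]. Our tree, and the counting step in Theorem 2, adapt the Kohn–Müller scheme [11] as developed for transport networks by Brancolini and Wirth [12]. A square-root cost competing with a quadratic detour also appears in the work of Conti, Goldman, Otto and Serfaty [13].

The models in [10–13] are deterministic. Here every node has the same price and traffic can be moved after each failure, so the concave cost must be derived against every adaptive policy. This is our main step (Theorem 1). It tests fluctuations against Lipschitz functions, as in random matching [14], and uses the exponential potential familiar from online learning [15].

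## 2. A Mathematical Model for Deployment with Traffic-Dependent Deaths

Fix $\mu,\tau,\gamma,\gamma_0>0$. The data density $g$ is supported in $|x|\le R$ and satisfies

$$0\le g\le\gamma,\qquad \int_{|x|\ge R/2}g(x)\,dx\ge\gamma_0R^2. \tag{4}$$

Throughout, $R$ is sufficiently large and $L=\log R$. The positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

**Births.** The network starts empty. At time $n\tau$, for $n=0,1,\dots$, a batch of $q_n$ nodes is placed at arbitrary points of the plane. Several nodes may share a point.

**Deaths.** A new node has one unit of energy and an independent exponential failure time of rate $\mu$, at which its remaining energy is lost. Until then we call it *unfailed*, whether or not it has energy left.

**Routing.** A route is a sequence $(z_0,\dots,z_{h+1})$ whose consecutive distances are at most 1. Here $z_0=x$ is the source, $z_{h+1}=0$ is the sink, and $z_1,\dots,z_h$ are nodes with positive energy. At each time $t$ the data rates form a measure $\nu_t$ on routes, with source marginal at most $g(x)dx$. Each visit to a node drains it at the rate of the data carried. Data that are not routed at once are lost. Thus lossless operation requires both coverage and connectivity.

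A *policy* is any measurable, possibly randomized rule for choosing the batches and $\nu_t$ without knowledge of future failures. It is *admissible* if the upper long-run average of its expected loss per period is at most $R$. This is a fraction of order $1/R$ of the data. Its waste is

$$\Delta=\bar q-W,\qquad \bar q=\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb E q_n .$$

A policy is *radial* if each batch consists of the vertices of regular polygons centred at the sink, each rotated by an independent uniform angle. The radii and vertex numbers are fixed in advance and may depend on $n$. A single point counts as a polygon, so both uniform scattering with a radial profile and evenly spaced rings are included. Routing is unrestricted.

For the lower bounds we may assume $\Delta\le R^3$. Take $T$ so large that, over the first $T$ periods, the mean batch size is at most $\bar q+1$ and the mean loss is at most $2R$. Choose one of these periods uniformly at random, include this choice in $\mathbb E$, and let $t\in[0,\tau]$ be the time within it. Let $\mathcal F_0$ be the information available just after its deployment, including the index of the period.

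We weight times and routes by $d\omega=e^{\mu t}\,d\nu_t\,dt$. This measure has total mass at most $CR^2$. The *detour* of a route is $\chi=h+1-|x|\ge0$. Put $D=\int\chi\,d\omega$, and let $S$ be the total energy left just before the next deployment.

Let $s_v(t)$ be the energy of node $v$, and let $r_v(t)$ be its rate of drain. Since failures occur at rate $\mu$, the process

$$Z_v(t)=e^{\mu t}s_v(t)+\int_0^te^{\mu u}r_v(u)\,du \tag{5}$$

is a bounded martingale under every policy. It increases at rate $\mu e^{\mu t}s_v(t)$, and it falls by $e^{\mu t}s_v(t-)$ when $v$ fails.

**Lemma 1:** For an admissible policy with $\Delta\le R^3$,

$$\mathbb ED+(e^{\mu\tau}-1)\,\mathbb ES\le\Delta+CR^2 . \tag{6}$$

The expected number of unfailed nodes at the start of the period is at most $CR^3$.

**Proof:** Let $S_n$ be the energy just before deployment $n$, so that $S_0=0$. Summing (5) over the nodes in period $n$ gives

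$$\mathbb E(S_n+q_n)=e^{\mu\tau}\,\mathbb ES_{n+1}+\mathbb E\int h\,d\omega_n .$$

Averaging over $n<T$, we get $\bar q+1\ge(e^{\mu\tau}-1)\mathbb ES+\mathbb E\int h\,d\omega$. Now $h=|x|+\chi-1$, and the bound on the loss gives $\mathbb E\int|x|\,d\omega\ge W-2e^{\mu\tau}R^2$. This proves (6). The expected number of unfailed nodes is at most $(\bar q+1)/(1-e^{-\mu\tau})$. (Proved)

**Lemma 2:** Let a stretch of a route lead from $z$ to $z'$, where $|z|\ge|z'|\ge R/4$. Put $\delta=|z|-|z'|$, and write the number of hops in the stretch as $\delta+\chi'$. Then the angle $\phi\in[0,\pi]$ between $z$ and $z'$ satisfies

$$\phi\le\frac{2\pi}{R}\big(\sqrt{2\delta\chi'}+\chi'\big).$$

The values $\chi'$ of non-overlapping stretches add up to at most $\chi$.

**Proof:** We have

$$(\delta+\chi')^2\ge|z-z'|^2=\delta^2+4|z||z'|\sin^2(\phi/2)\ge\delta^2+\frac{R^2\phi^2}{4\pi^2},$$

which gives the first claim. Each hop contributes $1-(|z_i|-|z_{i+1}|)\ge0$ to $\chi$, which gives the second. (Proved)

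## 3. Fluctuation of the Surviving Energy and Lower Bounds on the Waste

The argument has three steps.

*Step 1:* Show that failures make the energy supplies of consecutive annuli unequal, whatever the policy does.

*Step 2:* Show that these annuli carry almost the same traffic in each narrow range of directions, unless the routes have large detours. The surplus of the richer annuli is then wasted.

*Step 3:* This waste is small only where the nodes are very concentrated. Show that much of the traffic must pass elsewhere.

We adopt the following conventions. Let $J\ge8$ and $A\ge5$ be integers with $AJ\le R$, and let $M\ge e^{2\mu\tau}\log J$.

1. *Layer* $k$ is the annulus $k\le|z|<k+1$. For a route from $x$ and an integer $1\le k\le|x|-1$, let $z^k$ be its last point with $|z|\ge k$. This is a node in layer $k$.

2. Starting at radius $\lceil R/4\rceil$, form $\lfloor R/(5J)\rfloor$ consecutive *rings* of $J$ layers each. There are at least $R/(10J)$ rings, all inside radius $R/2$. A route *crosses* a ring if $|x|$ is at least the outer radius of the ring.

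3. For $i=1,\dots,A$, let $f_i$ be the tent function of the polar angle with height 1 at $2\pi i/A$ and half-width $2\pi/A$. Then $\sum_if_i=1$. For points separated by an angle $\phi$ we have $\sum_i|f_i(z)-f_i(z')|\le A\phi/\pi$.

4. A *window* is a ring together with one tent $f$. Let $Jm$ be the number of nodes in the ring that have $f>0$ and are unfailed at $t=0$. The window is *light* if $m\le M$, and *heavy* otherwise.

5. The *traffic* of a window is $F=\int f(z^k)\,d\omega$. Here $k$ is the outermost layer of the ring, and the integral is over crossing routes and times $t\ge\tau/2$.

A sum without an index runs over all windows. By Lemma 1, (4) and the bound on the loss,

$$J\,\mathbb E\sum m\le CR^3,\qquad cR^3\le J\,\mathbb E\sum F\le CR^3. \tag{7}$$

The next lemma is Step 1. For a vector $z$, let $G(z)$ be the mean of its coordinates minus their minimum.

**Lemma 3:** Take $J'\ge4$ disjoint groups, each of at most $2m$ unfailed nodes, where $m>0$, and weights $f_v\in[0,1]$. Let all of these be determined by $\mathcal F_0$. With sums over group $k$, put

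$$Y_k(t)=\sum_vf_ve^{\mu t}s_v(t),\qquad Z_k(t)=\sum_vf_vZ_v(t),\qquad X=\min_kY_k(\tau/2).$$

If $0<\lambda\le e^{-\mu\tau}$ and $\lambda^2m\le\log(J'/2)$, then the vector $Z=(Z_k)$ satisfies

$$\mathbb E[G(Z(\tau))\mid\mathcal F_0]\ge \frac{c\lambda}{m}\,\mathbb E[X^2\mid\mathcal F_0].$$

**Proof:** All expectations in this proof are conditional on $\mathcal F_0$. Define

$$\Psi(z)=\frac1{J'}\sum_kz_k+\frac1\lambda\log\Big(\frac1{J'}\sum_ke^{-\lambda z_k}\Big),\qquad p_k(z)=\frac{e^{-\lambda z_k}}{\sum_je^{-\lambda z_j}}.$$

Clearly $\Psi\le G$, and Jensen's inequality gives $\Psi\ge0$ and $p_k\le e^{\lambda G}/J'$. Let $\sigma$ be the first time at which $G(Z(t))\ge\lambda^{-1}\log(J'/2)$, or $\tau/2$ if that is earlier. Before $\sigma$, every $p_k$ is at most $1/2$.

The failure of a node $v$ in group $k$ lowers $Z_k$ by $y_v=f_ve^{\mu t}s_v(t-)$, and $\lambda y_v\le1$. The resulting change in $\Psi$, minus its linear part, is $\lambda^{-1}\varphi(\lambda y_v)$, where

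$$\varphi(u)=\log\big(1+p_k(e^u-1)\big)-p_ku .$$

Here $\varphi(0)=\varphi'(0)=0$. For $0\le u\le1$ and $p_k\le1/2$,

$$\varphi''(u)=\frac{p_k(1-p_k)e^u}{(1+p_k(e^u-1))^2}\ge p_k(1-p_k)e^{-u}\ge\frac{p_k}6 .$$

Since $Z$ is a compensated jump martingale, Itô's formula gives

$$\mathbb E\,G(Z(\sigma))\ge\mathbb E\,\Psi(Z(\sigma))\ge\frac{\mu\lambda}{12}\,\mathbb E\int_0^\sigma\sum_kp_k\sum_{v\text{ in group }k}y_v^2\,dt .$$

Energies do not increase within a period. So for $t\le\tau/2$, the Cauchy–Schwarz inequality bounds the inner sum below by $Y_k(t)^2/(2m)\ge e^{-\mu\tau}X^2/(2m)$. Hence

$$\mathbb E\,G(Z(\sigma))\ge\frac{c\lambda}m\,\mathbb E[X^2;\ \sigma=\tau/2].$$

On the event $\sigma<\tau/2$ we have $G(Z(\sigma))\ge\lambda m$. Since $X\le2me^{\mu\tau}$, it follows that

$$\mathbb E\,G(Z(\sigma))\ge\frac{c\lambda}m\,\mathbb E[X^2;\ \sigma<\tau/2].$$

Average the two bounds. Finally, $G$ is convex, so optional sampling gives $\mathbb E\,G(Z(\tau))\ge\mathbb E\,G(Z(\sigma))$. (Proved)

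We now carry out Step 2.

**Theorem 1:** For an admissible policy with $\Delta\le R^3$, put

$$\Lambda=J\,\mathbb E\sum_{\text{light}}F,\qquad H=\mathbb E(D+S)+JR^2+A^2J^2R .$$

Then

$$H\ge c\,\sqrt{\frac{\log J}{M}}\;\frac{\Lambda^2}{R^3}. \tag{8}$$

**Proof:** Fix a window. For each layer $k$ of its ring, define $Y_k$ and $Z_k$ as in Lemma 3, using the nodes of that layer counted in $m$ and the weights $f_v=f(v)$. Integrating over crossing routes and all times, put

$$U_k=\int f(z^k)\,d\omega,\qquad V=\int\sum_{k-1,\,k\text{ in the ring}}|f(z^k)-f(z^{k-1})|\,d\omega .$$

By (5), $Z_k(\tau)=Y_k(\tau)+U_k+O_k$, where $O_k\ge0$ accounts for all other visits to these nodes. Also $|U_k-U_j|\le V$ for any two layers of the ring.

We first bound the totals of $O_k$ and $V$. A route has at least $|x|-2$ visits of the form $z^k$, and hence at most $\chi+1$ other visits. At most $J$ of the $z^k$ lie in a ring that the route does not cross, since such a ring must contain $x$. Therefore

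$$\sum\sum_kO_k\le D+CJR^2. \tag{9}$$

Apply Lemma 2 to the stretches from $z^k$ to $z^{k-1}$ inside the rings. There are at most $R$ of them, each with $\delta\le2$. By the Cauchy–Schwarz inequality, their angles add up to at most $(2\pi/R)(2\sqrt{R\chi}+\chi)$. Using $AJ\le R$, we get

$$J\sum V\le\int\Big(4AJ\sqrt{\chi/R}+2\chi\Big)d\omega\le\int\Big(3\chi+\frac{4A^2J^2}R\Big)d\omega\le3D+CA^2J^2R. \tag{10}$$

In each light window, keep only the layers that have at most $2m$ of the counted nodes. At least $J/2$ layers are kept. Form $G$ and $X$ from these layers. Then

$$J\,G(Z(\tau))\le2\sum_k\big(Y_k(\tau)+O_k\big)+JV .$$

The $Y_k(\tau)$ of all windows add up to at most $e^{\mu\tau}S$. By (9) and (10), $J\,\mathbb E\sum_{\text{light}}G(Z(\tau))\le CH$.

Lemma 3 applies with $\lambda=\sqrt{\log(J/4)/M}$. Windows with $m=0$ have $X=0$ and can be omitted. The Cauchy–Schwarz inequality and (7) now give

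$$CH\ge\lambda J\,\mathbb E\sum_{\text{light}}\frac{X^2}m\ge\frac{c\lambda}{R^3}\Big(J\,\mathbb E\sum_{\text{light}}X\Big)^2. \tag{11}$$

The energy present at time $\tau/2$ must pay for all later traffic in the period. So, for every layer of a window,

$$Y_k(\tau/2)\ge e^{-\mu\tau/2}\int_{t\ge\tau/2,\ \text{crossing}}f(z^k)\,d\omega\ge e^{-\mu\tau/2}(F-V).$$

With (10), this gives $J\,\mathbb E\sum_{\text{light}}X\ge c(\Lambda-C'H)$ for a constant $C'$.

If $C'H\le\Lambda/2$, then (11) yields $H\ge c\lambda\Lambda^2/R^3$. Otherwise $H\ge c\Lambda$, and the same bound follows from $\Lambda\le CR^3$ and $\lambda\le1$. Since $\log(J/4)\ge\frac13\log J$, we obtain (8). (Proved)

The next two theorems carry out Step 3, at two different scales.

**Theorem 2:** Under (4), every admissible policy has $\Delta\ge cR^{11/5}L^{2/5}$.

**Proof:** Put

$$J=\lfloor R^{1/20}\rfloor,\qquad A=\lfloor R^{1/2}\rfloor,\qquad \chi_*=R^{1/5}L^{2/5},\qquad M=C_1R^{3/2}\chi_*^{1/2}.$$

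Suppose that $\Delta\le\varepsilon R^2\chi_*$, where $\varepsilon\le\gamma_0\tau/16$. No constant below depends on $\varepsilon$. By (6), $\mathbb ED\le2\varepsilon R^2\chi_*$.

Call a route used at time $t$ *good* if $t\ge\tau/2$, $|x|\ge R/2$ and $\chi\le\chi_*$. By (4) and Markov's inequality,

$$\mathbb E\,\omega(\text{good})\ge\tfrac12\gamma_0\tau R^2-2R-2\varepsilon R^2\ge\tfrac14\gamma_0\tau R^2 .$$

A good route crosses every ring. By Lemma 2, each of its points $z^k$ in the rings lies within an angle $C\sqrt{\chi_*/R}$ of its source. The support of a tent has angle $4\pi/A\le C\sqrt{\chi_*/R}$. So the good routes that contribute to a given window start in a sector of area at most $CR^{3/2}\chi_*^{1/2}$. Their contribution to $F$ is at most $CM/C_1$.

By (7), the expected number of heavy windows is at most $CR^3/(JM)$. Hence

$$\Lambda\ge\frac R{10}\cdot\frac{\gamma_0\tau R^2}4-\frac{CR^3}{C_1}\ge cR^3,$$

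once $C_1$ is fixed large enough. Theorem 1 gives

$$H\ge cR^3\sqrt{L/M}\ge cR^{11/5}L^{2/5}=cR^2\chi_* .$$

On the other hand, (6) gives $H\le C\varepsilon R^2\chi_*+CR^{21/10}$. For small $\varepsilon$ and large $R$ this is a contradiction. (Proved)

**Theorem 3:** Under (4), every admissible radial policy has $\Delta\ge cR^{7/3}$.

**Proof:** Take $J=8$, $A=\lfloor\varepsilon R^{2/3}\rfloor$ and $M=C_1R^2/A$, where $\varepsilon\le1$. Given the index of the period, all windows of a ring have the same mean $\bar m$ of $m$.

By (7), the expected number of rings with $\bar m>M/2$ is at most $CR/C_1$. These rings contribute at most $CR^3/C_1$ to $J\,\mathbb E\sum F$.

Now consider a window in any other ring, still conditioning on the index. The number of vertices of a randomly rotated regular polygon in an arc is a constant plus a Bernoulli variable. Its variance is therefore at most its mean. This property is preserved by independent thinning and by independent sums, so $\operatorname{Var}m\le\bar m/J$. When $m>M$ we have $m\le4(m-\bar m)^2/M$. Thus

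$$\mathbb E[m;\ m>M]\le2/J.$$

A node holds at most one unit of energy, so $F\le e^{\mu\tau}Jm$. The heavy windows of these rings therefore contribute only $O(AR)$ to $J\,\mathbb E\sum F$.

By (7), we can fix $C_1$ so that $\Lambda\ge cR^3$, with constants independent of $\varepsilon$. Theorem 1 and (6) give

$$\Delta\ge cR^2\sqrt A-CA^2R-CR^2\ge(c\sqrt\varepsilon-C\varepsilon^2)R^{7/3}-CR^2 .$$

Choose $\varepsilon$ small. (Proved)

**Corollary 1:** Suppose that admissible policies have $\Delta=O(R^{11/5}L^{2/5})$ as $R\to\infty$. Take $J$ and $A$ as in Theorem 2, and $M=R^{8/5}$. Then the heavy windows form an expected fraction $O(R^{-1/10})$ of all windows, but they carry a fraction $1-o(1)$ of $\mathbb E\sum F$.

**Proof:** The first claim follows from (7). By (6) and (8), $\Lambda^2=O(R^6L^{-1/10})$, and (7) then gives the second. (Proved)

**Remark 1:** Thus every policy of optimal order gathers its long-distance traffic on a vanishing part of the rings. Concentration is forced by the problem, and is not special to the construction below.

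## 4. Node Deployment Schedules Attaining the Bounds

As in [1], let a node cost $\alpha$ and a deployment cost $\beta$. The cost per unit time is then $(\alpha W+\alpha\Delta+\beta)/\tau$. For a given period, minimizing it amounts to minimizing $\Delta$.

Both policies of this section use only the newest batch, and they drop any data that their routing rule cannot carry. Fix $a\ge2$, on which constants may now depend. We make the probability of any loss in a period at most $R^{-a}$, which implies admissibility. We shall use the following fact: if two points of the field have radii differing by $\delta$ and angles differing by $\phi$, then

$$|z-z'|^2\le\delta^2+R^2\phi^2. \tag{12}$$

**Lemma 4:** Deploy $Q$ nodes with independent uniform angles. Fix a sector of angle $2\pi/K$, put $q=Q/K$, and assume $L\le q\le R^3$. Let $N(t,u)$ count the nodes that are unfailed at time $t$ and lie in the first fraction $u$ of the sector. There is a constant $B\ge1$ such that, with probability at least $1-R^{-a-3}$,

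$$|N(t,u)-que^{-\mu t}|\le B\sqrt{qL}\qquad\text{for all }t\in[0,\tau],\ u\in[0,1]. \tag{13}$$

Put $b=2Be^{\mu\tau}$. If (13) holds and

$$q\ge\kappa\rho+b\sqrt{qL}, \tag{14}$$

then the unfailed nodes of the sector can carry data at rate $\rho$ for the whole period by sharing it equally.

**Proof:** The variable $N(t,u)$ is binomial with mean at most $q$. By Bernstein's inequality, a deviation larger than $y$ has probability at most $2\exp(-y^2/(2q+2y/3))$. For $y=B'\sqrt{qL}$ this is at most $2R^{-B'^2/(2+B')}$.

Take a union bound over a grid of mesh at most $1/q$ in $u$ and $e^{-\mu t}$, with at most $(q+2)^2$ points. By monotonicity, the deviation between grid points is larger by at most 2. A large $B'$ gives (13).

By (13) and (14), $N(t,1)>\kappa\rho e^{-\mu t}$. So each node spends at most $\int_0^\tau\rho\,dt/N(t,1)<1$ units of energy. (Proved)

When $K=1$ and $u=1$ the angles play no role, so the lemma also applies to nodes at a single point. We call such a group a *station*. For a station with load $\rho$, condition (14) is met by

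$$q(\rho)=\big\lceil(\sqrt{\kappa\rho}+b\sqrt L)^2\big\rceil\le\kappa\rho+C\sqrt{\rho L}+CL. \tag{15}$$

**Theorem 4:** Under (4), there is a policy that places the same batch at the same points in every period, loses data with probability at most $R^{-a}$ per period, and has $\Delta\le CR^{11/5}L^{2/5}$.

**Proof:** Put

$$K=\lceil R^{2/5}L^{-1/5}\rceil,\qquad \ell_j=R\,3^{-j},\qquad\theta_j=\frac{2\pi}{K2^j}.$$

Let $j_*$ be the first index with $\ell_{j_*}\le1/4$. Then $\ell_{j_*}>1/12$, $2^{j_*}\le CR^{0.631}$ and $(3/2)^{j_*}\le CR^{0.37}$. Hence, for large $R$, we have $R\theta_j\le\ell_j$ for all $j\le j_*$.

*The tree.* At level $j$, cut the disc into $K6^j$ polar cells of radial length $\ell_j$ and angle $\theta_j$. Consider the cell with radii in $[i\ell_j,(i+1)\ell_j)$ and angles in $[s\theta_j,(s+1)\theta_j)$. Its *anchor* is the point with radius $\max(i-1,0)\ell_j$ and angle $s\theta_j$. All anchors of level 0 coincide with the sink. For $1\le j\le j_*$, join the anchor of each cell to that of its parent cell by a straight edge.

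Let $\delta$ be the drop in radius along an edge of level $j$. If the parent's anchor is the sink, the edge has length $\delta\le4\ell_j$. Otherwise $\delta\in\{2\ell_j,3\ell_j,4\ell_j\}$, and the angle changes by at most $\theta_j$. In both cases, by (12), the length is at most

$$\delta+\frac{R^2\theta_j^2}{4\ell_j}=\delta+\frac{\pi^2R}{K^2}\Big(\frac34\Big)^j, \tag{16}$$

which is at most $5\ell_j$.

Divide an edge of length $y>0$ into $\lceil y\rceil$ equal hops, and put a station at the start of each hop. An edge of level $j$ has at most $17\ell_j$ stations. The total number of stations is thus at most $CKR\,2^{j_*}\le R^{2.04}$.

Each source is within distance $3\ell_{j_*}<1$ of the anchor of its smallest cell. Its data go to that anchor and then follow the tree. Give each station $q(\rho)$ nodes, where $\rho$ is its load. By Lemma 4 and a union bound, the probability of any loss is at most $R^{-a}$.

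*The batch size.* We add up the three terms of (15). By (16), the route from $x$ meets at most $|x|+3\pi^2R/K^2+j_*$ stations. Therefore

$$\sum_{\text{stations}}\kappa\rho\le W+\frac{CR^3}{K^2}+CR^2L .$$

The loads of the $K6^j$ edges of level $j$ add up to at most $\gamma\pi R^2$. By the Cauchy–Schwarz inequality,

$$\sum_{\text{stations}}\sqrt{\rho L}\le C\sum_j\ell_jR\sqrt{K6^jL}=CR^2\sqrt{KL}\sum_j\Big(\frac{\sqrt6}3\Big)^j\le CR^2\sqrt{KL}.$$

The last term of (15) contributes at most $CR^{2.04}L$. Altogether,

$$\Delta\le C\Big(\frac{R^3}{K^2}+R^2\sqrt{KL}+R^{2.04}L\Big)\le CR^{11/5}L^{2/5}.$$

(Proved)

**Remark 2:** The number $K$ counts the sectors that are served by separate trunks. The term $R^3/K^2$ pays for the detours needed to reach a trunk, and $R^2\sqrt{KL}$ pays for the safety margins. By Theorem 2, feedback and rerouting can reduce this waste by at most a constant factor.

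It remains to show that the exponent in Theorem 3 is correct.

**Theorem 5:** Let $g\equiv\gamma$ on the disc. There is a radial policy that loses data with probability at most $R^{-a}$ per period and has $\Delta\le CR^{7/3}L^{2/3}$.

**Proof:** Put $K=\lceil R^{2/3}L^{1/3}\rceil$, $Q_*=R^{4/3}L^{2/3}$ and $\rho(r)=\gamma\pi(R^2-r^2)$. Start from $r_0=0$. As long as $r_k\le R$, define

$$Q_k=\lceil\kappa\rho(r_k)+C_2Q_*\rceil,\qquad r_{k+1}=r_k+1-\frac{C_1Q_*}{Q_k},$$

where $C_1$ and $C_2\ge2C_1$ are large constants. The steps lie in $[1/2,1]$. Since $Q_*/R\to\infty$, we have $Q_{k+1}\ge Q_k/2$ whenever both are defined. For each $k\ge1$ with $r_k\le R$, scatter $Q_k$ nodes independently and uniformly on the circle of radius $r_k$.

For routing purposes, divide the disc into $K$ equal sectors. Suppose that $x$ lies at the fraction $u$ of the angle of its sector. Its data visit every circle with $r_k\le|x|$, from the outside inwards. On each circle they use the $\lceil uN(t,1)\rceil$-th unfailed node of the sector, in angular order. These nodes then share the load $\rho(r_k)/K$ equally.

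Since $\sqrt{Q_kKL}\le CQ_*$, condition (14) holds for large $C_2$. With probability at least $1-R^{-a}$, (13) holds for all circles and sectors, and no node is exhausted.

On this event, (13) shows that the node used on circle $k$ lies at a fraction $u'$ with $|u'-u|\le C\sqrt{KL/Q_k}$. Its angle $\phi$ from $x$ therefore satisfies

$$R^2\phi^2\le \frac{CR^2L}{KQ_k}\le \frac{CQ_*}{Q_k}.$$

By (12), a hop into circle $k$ has squared length at most $(1-C_1Q_*/Q_k)^2+CQ_*/Q_k$. This is at most 1 for large $C_1$. The hop into the sink has length at most $r_1\le1$. So no data are lost.

Finally, $Q_k=Q_k(r_{k+1}-r_k)+C_1Q_*$, and there are at most $2R$ circles. Hence

$$\sum_kQ_k\le\kappa\int_0^R\rho(r)\,dr+CR^2+CRQ_*=W+O(R^{7/3}L^{2/3}).$$

(Proved)

## 5. Conclusions and Future Research

We have determined the order of the least waste in a periodically restocked planar network of fixed-range nodes that die from both traffic and exponential failures. It is $R^{11/5}(\log R)^{2/5}$, and a fixed branching deployment attains it. The radial deployment anticipated in [1] attains the correct leading term, of order $R^3$. Its waste, however, exceeds the optimum by a factor $R^{2/15}$, up to logarithms.

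These results are asymptotic, and we have not optimized the constants. The logarithmic gap in (3) remains open, as does the existence of a limiting constant in (2). The model ignores interference and power control, and the tree needs accurate placement. A natural next question is how much of its advantage survives when nodes dropped from the air land with random errors.
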